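# With causal state information, an input symbol can occur with frequency 5/6 in every state, but not 11/13

Claude

*Autonomous unpublished manuscript*

**Abstract.** A capacity-achieving input of a discrete memoryless channel with positive capacity gives every symbol probability less than $1-1/e$. We ask how far this bound extends to finite-alphabet channels with an i.i.d. state known to the encoder and no input cost. We construct a binary-input channel whose optimal causal input uses one symbol with probability $5/6$ in every state. This is nearly the worst case: whenever the causal capacity is positive, every optimal input has a state in which all symbols have probability less than $11/13$. For noncausal state information and positive capacity, the same statement holds with $0.999$ in place of $11/13$, and no constant below $5/6$ is valid. None of these constants depends on the alphabets.

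## I. Introduction

How often can a capacity-achieving input use one symbol when the encoder sees the state of the channel? Without a state, the answer is less than $1-1/e\approx0.632$, provided that the capacity is positive. This bound goes back to Silverman [1] for binary channels. Majani and Rumsey [2] proved it for binary inputs and conjectured it in general, and Liang [3] proved the conjecture; see also Shulman and Feder [4]. Kumar and Manolakos [5] gave a short proof, together with sufficient conditions for a distribution to be capacity achieving. Very noisy Z-channels show that the constant is sharp.

If both terminals know the state, the bound applies in each state of positive capacity. Suppose that only the encoder knows it. No bound can hold in each individual state, since there may be states in which the input has no effect. The question is whether *every* state can have a dominant symbol. We therefore study

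$$
\mu=\min_s\max_x \Pr\{X=x\mid S=s\}.
$$

For causal state information, the known theorem can be applied to the channel whose inputs are Shannon's strategies [6]. The strategy that selects the most likely symbol in every state has probability at least $1-|\mathcal S|(1-\mu)$, so $\mu<1-1/(e|\mathcal S|)$. This estimate tends to one as the number of states grows. For noncausal state information [7], this reduction is not available.

We show that $1-1/e$ fails, but that a universal constant survives in both models. Let $\mu_{\rm c}$ and $\mu_{\rm nc}$ be the suprema of $\mu$ over all finite-alphabet channels of positive capacity and all their optimal inputs, in the causal and noncausal models respectively. We prove

$$
0.8333\ldots=\frac56\le\mu_{\rm c}\le\frac{11}{13}=0.8461\ldots,
\qquad
\frac56\le\mu_{\rm nc}<0.999 .
$$

We do not determine either constant exactly.

The closest work on channels with state that we know is by Xu, Chen, Weissman and Zhang [8]. They determine when a noisy state observation is useless to the encoder of a binary-input channel whose decoder knows the state. We know of no earlier bound on $\mu$ that is independent of the number of states.

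Both upper bounds are proved by overlaying independent copies of a sparse input, much as in superimposed coding [9]. Reducing a likelihood ratio to two values is in the spirit of the Z-channel arguments in [2], [4]. Poisson processes were used for channels with state, for a different purpose, by Li and El Gamal [10].

Section II fixes notation and Section III gives the example. Sections IV and V prove the causal and noncausal bounds. Two calculus lemmas are proved in the Appendix.

## II. Preliminaries

Logarithms are natural. Put $G(x)=x\log x-x+1$, with $G(0)=1$. Then $0\le G(x)\le(x-1)^2$, and

$$
D(P\|Q)=\sum_{y:Q(y)>0}Q(y)\,G\big(P(y)/Q(y)\big)\qquad\text{for }P\ll Q .
$$

**Definition.** A *channel with state* consists of finite sets $\mathcal X,\mathcal S,\mathcal Y$, a state distribution with $P_S(s)>0$ for all $s$, and transition probabilities $W(y|x,s)$. Any state information at the decoder is included in $Y$.

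**Definition.** A *scheme* is a joint distribution $P_S(s)P(u,x|s)W(y|x,s)$, where $U$ takes finitely many values. Its *rate* is $R=I(U;Y)-I(U;S)$. It is *causal* if $U$ is independent of $S$.

The causal capacity $C_{\rm c}$ is the largest rate of a causal scheme [6]. The noncausal capacity $C_{\rm nc}$ is the largest rate of any scheme [7]. A scheme is *optimal* if it attains the capacity under discussion.

A *strategy* is a map $t:\mathcal S\to\mathcal X$. It induces the output distribution

$$
W_t(y)=\sum_sP_S(s)W(y|t(s),s).
$$

Given $U=u$, draw the values $T(s)$ independently from $P(x|u,s)$, and set $X=T(S)$. Replacing $U$ by $(U,T)$ preserves $P(x|s)$ and $I(U;S)$, and does not decrease $I(U;Y)$. We may therefore assume that $U$ determines a strategy. In the causal case, $I(U,T;Y)=I(T;Y)$, so we may take $U=T$.

We use the identity

$$
\mathbf E\,D(P_{Y|U}\|Q)=I(U;Y)+D(P_Y\|Q). \tag{1}
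$$

We also use the Kuhn–Tucker conditions [11, Theorem 4.5.1]. If $Q$ is the output distribution of an optimal causal scheme, then $D(W_t\|Q)\le C_{\rm c}$ for every $t$. By convexity,

$$
D(V\|Q)\le C_{\rm c}\quad\text{for every mixture $V$ of the distributions }W_t. \tag{2}
$$

## III. Binary Input, Six States

Let $S$ be uniform on $\{1,\dots,6\}$, and let $\mathcal X=\{0,1\}$ and $\mathcal Y=\{0,1,\dots,6\}$. For $0<\delta\le1/6000$, put

$$
W(s|0,s)=48\delta,\qquad W(y|1,s)=18\delta\quad\text{for }y\in\{1,\dots,6\}\setminus\{s\}.
$$

All remaining probability goes to the output $0$. Thus input $0$ occasionally reports the true state, and input $1$ occasionally reports a false one.

**Theorem 1.** *For this channel, $C_{\rm c}=55\delta\log(6/5)$, and every optimal causal scheme satisfies*

$$
\Pr\{X=0\mid S=s\}=\frac56\qquad\text{for all }s.
$$

*For optimal noncausal schemes, these six probabilities tend to $5/6$ as $\delta\to0$.*

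**Proof.** Identify a strategy with the set $K$ of states in which it sends $1$, and let $r=|K|$. For $y\ge1$,

$$
W_K(y)=\begin{cases}3(r-1)\delta,&y\in K,\\ (3r+8)\delta,&y\notin K.\end{cases}
$$

These probabilities sum to $(48+7r)\delta$. The uniform distribution on the six singletons produces the output distribution with $Q(y)=55\delta/6$ for $y\ge1$ and $Q(0)=1-55\delta$.

Separating the output $0$ gives $D(W_K\|Q)=\delta(d_r+\epsilon_r)$, where

$$
d_r=3r(r-1)\log\frac{18(r-1)}{55}+(6-r)(3r+8)\log\frac{6(3r+8)}{55}-7(r-1)
$$

and the first term is zero for $r=0,1$. The contribution of the output $0$ satisfies

$$
0\le\epsilon_r\le\frac{49(r-1)^2\delta}{1-55\delta}\le0.0083\,(r-1)^2.
$$

To four decimal places, the values of $d_r$ are:

| $r$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $d_r$ | 0.4657 | 10.0277 | 10.0133 | 9.8710 | 9.5458 | 9.3181 | 9.3229 |

Hence $D(W_K\|Q)\le\delta d_1=55\delta\log(6/5)$, with equality exactly for singletons. By (1), $C_{\rm c}=\delta d_1$, and every optimal random strategy is supported on singletons and has output distribution $Q$. For a strategy supported on singletons,

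$$
P_Y(y)=11\delta\big(1-\Pr\{K=\{y\}\}\big),\qquad y\ge1. \tag{3}
$$

So each singleton has probability $1/6$, which proves the causal statement.

Now take an optimal noncausal scheme in which $U$ determines a strategy $K$. Its rate is at least $\delta d_1$. Therefore

$$
I(U;S)\le I(U;Y)\le I(X,S;Y)=O(\delta),
$$

and Pinsker's inequality gives $\mathbf E\|P_{S|U}-P_S\|_1=O(\sqrt\delta)$.

For $y\ge1$, the numbers $P(y|U)/\delta$ and $W_K(y)/\delta$ lie in $[0,48]$ and differ by at most $48\|P_{S|U}-P_S\|_1$. The output $0$ contributes $O(\delta^2)$ to $D(P_{Y|U}\|Q)$. Since $G$ is uniformly continuous on bounded intervals, (1) yields

$$
\delta d_1+D(P_Y\|Q)\le \mathbf E\,D(P_{Y|U}\|Q)=\delta\,\mathbf E\,d_{|K|}+o(\delta).
$$

It follows that $\Pr\{|K|=1\}\to1$ and $D(P_Y\|Q)=o(\delta)$. The latter implies $P_Y(y)/\delta\to55/6$ for $y\ge1$. Equation (3) now holds up to $o(\delta)$, so every singleton has probability tending to $1/6$. Finally,

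$$
\Pr\{X=1\mid S=s\}=\Pr\{s\in K\}+o(1)\to\frac16. \qquad\blacksquare
$$

**Remark.** Each optimal causal strategy makes one output impossible. Sending $1$ in a second state destroys this zero, and the table shows that nothing compensates for the loss. The closest competitor is the union of two optimal strategies. Such unions also drive the general bound.

## IV. Maximum Symbol Probability with Causal State Information

In this section, $p=2/13$ and $\lambda=1-p=11/13$. The following inequality will be applied to each output symbol.

**Lemma 1.** *Let $c\in[0,1]$. Let $M$ and $M_0$ be random variables with finitely many values such that*

$$
0\le M_0\le\min\{M,1-c\},\qquad \mathbf EM=\lambda,\qquad \mathbf EM_0=\lambda(1-c).
$$

*Then*

$$
2\,\mathbf EG(M+c)-G(\lambda+c)+\frac1{16}G(c/p)\ \ge\ \frac{17}{16}\,\mathbf EG(M/\lambda), \tag{4}
$$

*and the inequality is strict unless $M$ is constant.*

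**Proof.** See the Appendix.

**Theorem 2.** *If $C_{\rm c}>0$, then every optimal causal scheme has a state $s$ such that*

$$
\max_x\Pr\{X=x\mid S=s\}<\frac{11}{13}.
$$

**Proof.** Suppose that an optimal random strategy $T$ violates the conclusion. After relabeling the inputs separately in each state, we have $\Pr\{T(s)=0\}\ge\lambda$ for all $s$.

Define a random set $J$ of *active* states as follows. Include every $s$ with $T(s)\ne0$. Include each remaining $s$ at random, with probability chosen so that $\Pr\{s\in J\}=p$. Let $\rho_s$ be the distribution of $T(s)$ given $s\in J$, and put

$$
V_0(y)=\sum_sP_S(s)W(y|0,s),\qquad V_1(y)=\sum_{s,x}P_S(s)\rho_s(x)W(y|x,s).
$$

The optimal output distribution is $Q=\lambda V_0+pV_1$. By (2), no strategy can produce an output with $Q(y)=0$, so we discard those outputs. For each remaining $y$, set

$$
c_y=\frac{pV_1(y)}{Q(y)},\qquad
M_y=\frac{\lambda W_T(y)}{Q(y)},\qquad
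M_{0,y}=\frac{\lambda}{Q(y)}\sum_{s\notin J}P_S(s)W(y|0,s).
$$

We have $T(s)=0$ outside $J$, and $\lambda V_0(y)/Q(y)=1-c_y$. Hence these quantities satisfy the hypotheses of Lemma 1.

Optimality of $T$, and (2) applied to $V_1$, give

$$
C_{\rm c}=\sum_yQ(y)\,\mathbf EG(M_y/\lambda),
\qquad
C_{\rm c}\ge\sum_yQ(y)\,G(c_y/p). \tag{5}
$$

We now overlay two independent copies $U_i=(T_i,J_i)$, $i=1,2$. In state $s$, send:

- $0$, if $s$ is active in neither copy;
- $T_i(s)$, if $s$ is active only in copy $i$;
- a fresh sample from $\rho_s$, if $s$ is active in both.

Given $U_1$ and $S=s$, this input is distributed as a mixture of the point mass at $T_1(s)$, with weight $\lambda$, and $\rho_s$, with weight $p$. This holds whether or not $s\in J_1$. The new output $Y'$ therefore satisfies

$$
P_{Y'|U_1}=\lambda W_{T_1}+pV_1,\qquad P_{Y'}=\lambda Q+pV_1,
$$

and the same is true for $U_2$. Consequently,

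$$
\begin{aligned}
C_{\rm c}
&\overset{(a)}{\ge} I(U_1,U_2;Y')+D(P_{Y'}\|Q)\\
&\overset{(b)}{\ge} 2I(U_1;Y')+D(P_{Y'}\|Q)\\
&\overset{(c)}{=}\sum_yQ(y)\big[2\,\mathbf EG(M_y+c_y)-G(\lambda+c_y)\big],
\end{aligned} \tag{6}
$$

where

- $(a)$ follows from (1) and (2), since $P_{Y'|U_1,U_2}$ is a mixture of the $W_t$;
- $(b)$ follows from the independence and symmetry of $U_1$ and $U_2$;
- $(c)$ follows from (1).

Multiply (4) by $Q(y)$ and sum over $y$. By (5) and (6), the left side is at most $\frac{17}{16}C_{\rm c}$, while the right side equals $\frac{17}{16}C_{\rm c}$. Thus (4) is an equality for every $y$, and every $M_y$ is constant. Then $C_{\rm c}=0$ by (5), a contradiction. $\blacksquare$

Theorems 1 and 2 give $5/6\le\mu_{\rm c}\le11/13$. They also have a consequence for cost constraints, analogous to Corollary 3 of [5].

**Corollary 1.** *Suppose that $C_{\rm c}>0$, and restrict causal schemes by $\Pr\{X\ne0\mid S=s\}\le\rho$ for every $s$. If $\rho\le2/13$, the largest rate is strictly less than $C_{\rm c}$. For the channel of Section III, $\rho=1/6$ causes no loss.*

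**Proof.** The restricted maximum is attained, because the admissible distributions on strategies form a compact set. Apply Theorems 2 and 1. $\blacksquare$

## V. Maximum Symbol Probability with Noncausal State Information

When $U$ depends on $S$, the rate is a difference of two mutual informations. Both may be much larger than the capacity, so a rare collision between overlaid copies could cost more than the overlay gains. We use an auxiliary Poisson process to control this loss.

For $a,b\in[0,1]$ and $0<h\le1$, define

$$
\begin{aligned}
\varphi(a,b)&=\frac{b^2-a^2}{2}-\int_0^1\max\{\xi,a\}\log\frac{\max\{\xi,b\}}{\max\{\xi,a\}}\,d\xi,\\
\varphi_h(a,b)&=\frac{h(b^2-a^2)}{2}-\int_0^{ha}a\log\frac{\max\{\xi,b\}}{a}\,d\xi .
\end{aligned}
$$

The second integral is zero when $a=0$.

**Lemma 2.** *For all $a,b\in[0,1]$, we have $\varphi_{3/5}(a,b)\ge\frac65\,\varphi(a,b)\ge0$.*

**Proof.** See the Appendix.

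**Theorem 3.** *Let $0<p\le1$. If a scheme has, in every state, an input symbol of conditional probability at least $1-p$, then its rate satisfies*

$$
R\le28\sqrt p\;C_{\rm nc}.
$$

*In particular, if $C_{\rm nc}>0$, every optimal noncausal scheme has $\mu\le1-1/784<0.999$.*

**Proof.** We may assume $R\ge0$ and $p\le1/784$, since the inequality is otherwise immediate. Relabel the dominant symbol in each state as $0$. Adjoin a random bit $J$, generated from $(X,S)$, such that $J=1$ whenever $X\ne0$ and $\Pr\{J=1\mid S=s\}=p$ for all $s$. Let $\rho_s$ be the distribution of $X$ given $J=1$ and $S=s$.

Put $a_s(u)=\sqrt{P(u|s)}$ and $b_y(u)=\sqrt{P(u|y)}$. If $P_Y(y)=0$, choose the distribution $P(\cdot|y)$ arbitrarily. Then

$$
\frac R2=\mathbf E\log\frac{b_Y(U)}{a_S(U)}. \tag{7}
$$

*Step 1: A new auxiliary variable.* Fix $n>0$. For a nonnegative unit vector $a\in\mathbb R^{\mathcal U}$, let $\Pi_a$ be the law of the Poisson process on $\mathcal U\times(0,1]$ with intensity $n\max\{\xi,a(u)\}\,d\xi$.

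The total intensity is $n(|\mathcal U|+1)/2$, which does not depend on $a$. The density of one such law with respect to another is therefore the product of the intensity ratios at the points. Thus $\log(d\Pi_{b_y}/d\Pi_{a_s})$ is the sum, over all points, of the *scores*

$$
\ell_{s,y}(u,\xi)=\log\frac{\max\{\xi,b_y(u)\}}{\max\{\xi,a_s(u)\}}.
$$

These are integrable, because $|\ell_{s,y}(u,\xi)|\le|\log\xi|$.

Given $S=s$, draw $Z\sim\Pi_{a_s}$. Choose an input $X'$ by any randomized rule depending on $(Z,S)$, and let $Y'$ be the output. Then

$$
C_{\rm nc}\ \ge\ I(Z;Y')-I(Z;S)\ \ge\ \mathbf E\sum_{(u,\xi)\in Z}\ell_{S,Y'}(u,\xi). \tag{8}
$$

The difference between the two sides of the second inequality is $\mathbf E\,D(P_{Z|Y'}\|\Pi_{b_{Y'}})\ge0$. For the first inequality, write the difference of informations as

$$
H(Y')-H(S)+H(S|Z)-H(Y'|Z).
$$

By Carathéodory's theorem, $Z$ can be replaced by a finite variable that preserves both the law of $(S,X')$ and $H(S|Z)-H(Y'|Z)$.

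*Step 2: Mean scores.* Call $(u,\xi)$ an *$h$-point* if $\xi\le h\,a_s(u)$. Given $S=s$, the number of $h$-points is Poisson with mean $nh$. They are i.i.d., their labels $u$ have distribution $P(u|s)$, and they are independent of the remaining points.

The score of an $h$-point is at least $\log(b_y(u)/a_s(u))$. Hence, by (7), its mean score is at least $R/2$ when the input is generated from its label according to $P(x|u,s)$.

To evaluate points that are independent of the input, put

$$
\Lambda(s,x)=\sum_{y,u}W(y|x,s)\,\varphi(a_s(u),b_y(u)),
$$

and define $\Lambda_h(s,x)$ in the same way from $\varphi_h$. Note that $\sum_u(b_y(u)^2-a_s(u)^2)=0$. So, if input $x$ is sent in state $s$ independently of the points concerned:

- one $h$-point has mean score $-\Lambda_h(s,x)/h$;
- the points that are not $h$-points have total mean score $n[\Lambda_h(s,x)-\Lambda(s,x)]$.

*Step 3: The loss from an independent input is bounded by the capacity.* Take $h=3/5$, and choose $n$ so that $m=nh=1/7$. Let $x_s$ maximize $\Lambda_h(s,\cdot)$, and put $L=\sum_sP_S(s)\Lambda_h(s,x_s)$.

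If there is no $h$-point, send $x_s$. Otherwise, select one $h$-point uniformly at random and generate the input from its label according to $P(x|u,s)$.

The selected point has nonnegative mean score. The expected number of other $h$-points is $m-1+e^{-m}$, and each has mean score at least $-L/h$.

The points that are not $h$-points are independent of the input given $S$. By Lemma 2, their total mean score under input $x$ is at least $n\Lambda_h(s,x)/6\ge0$. There is no $h$-point with probability $e^{-m}$, so these points contribute at least $e^{-m}nL/6$. Thus (8) gives

$$
C_{\rm nc}\ge\frac Lh\left[\frac{me^{-m}}6-(m-1+e^{-m})\right]\ge0.01817\,L.
$$

Applying Lemma 2 once more,

$$
\sum_sP_S(s)\max_x\Lambda(s,x)\le\frac56L\le46\,C_{\rm nc}. \tag{9}
$$

The left side does not depend on $n$.

*Step 4: The overlay.* Now let $n$ be arbitrary and take $h=1$. Independently mark each $1$-point with a pair $(X_i,J_i)$ drawn from $P(x,j|u_i,s)$. Call the point active if $J_i=1$. The number of active points is Poisson with mean $np$. Put $q=e^{-np}$.

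Send $0$ if no point is active, and send $X_i$ if point $i$ is the only active one. If several are active, send a fresh sample from $\rho_s$.

By the Mecke formula [12, Theorem 4.1], the total mean score of the $1$-points is $n$ times the mean score of one extra marked $1$-point added to an independent copy of the process. There are two cases.

- With probability $q$, no other point is active. The input is then the extra point's own mark $X_i$, and its mean score is at least $R/2$.
- With probability $1-q$, another point is active. The input then has distribution $\rho_s$, whatever the extra point and its mark may be. Its mean score in state $s$ is $-\sum_x\rho_s(x)\Lambda_1(s,x)$.

The remaining points have $\xi>a_s(u)$, so their scores are nonnegative. They are independent of the input given $S$. With probability $1-q$ some $1$-point is active, and the input then has distribution $\rho_s$. In state $s$, the remaining points therefore contribute at least

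$$
n(1-q)\sum_x\rho_s(x)\big[\Lambda_1(s,x)-\Lambda(s,x)\big].
$$

The terms involving $\Lambda_1$ cancel. From (8), (9) and $1-q\le np$, we obtain

$$
C_{\rm nc}\ge n\left[\frac{e^{-np}R}{2}-46\,np\,C_{\rm nc}\right].
$$

Choose $n=1/(7\sqrt p)$, so that $np\le1/196$. Then

$$
R\le e^{1/196}\Big(14+\frac{92}7\Big)\sqrt p\;C_{\rm nc}\le28\sqrt p\;C_{\rm nc}.
$$

The last assertion of the theorem follows by taking $R=C_{\rm nc}$. $\blacksquare$

**Remark.** Theorems 1 and 3 give $5/6\le\mu_{\rm nc}<0.999$. We have not optimized the upper constant, and we do not know whether $\mu_{\rm nc}=\mu_{\rm c}$.

## VI. Appendix

**Proof of Lemma 1.** Put $\kappa=17/16$ and

$$
\Psi(m)=2G(m+c)-\kappa G(m/\lambda),\qquad \gamma=\frac{\kappa}{2\lambda-\kappa}=\frac{221}{131}.
$$

The left side of (4) minus the right side is

$$
\Delta=\mathbf E\Psi(M)-G(\lambda+c)+\tfrac1{16}G(c/p).
$$

Since $\Psi''(m)=2/(m+c)-\kappa/(\lambda m)$, the function $\Psi$ is concave on $[0,\gamma c]$ and strictly convex on $[\gamma c,\infty)$. Let $c_0=1/(1+\gamma)=131/352$.

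*Case 1: $c\le c_0$.* Here $\gamma c\le1-c$. If $M\ge\gamma c$ almost surely, Jensen's inequality gives

$$
\Delta\ge G(\lambda+c)+\tfrac1{16}G(c/p)\ge0,
$$

and the first inequality is strict for nonconstant $M$.

Otherwise, split each value of $M$ below $\gamma c$ between $0$ and $\gamma c$, preserving the mean. Then replace all nonzero values by their conditional mean. Neither operation increases $\mathbf E\Psi(M)$. The resulting variable is zero with probability

$$
0<\eta=\mathbf E\Big(1-\frac M{\gamma c}\Big)_+\le\mathbf E\Big(1-\frac{M_0}{1-c}\Big)=p,
$$

and equals $\lambda/(1-\eta)$ otherwise. It suffices to prove $\Delta>0$ for this variable, which we again call $M$. It satisfies $\mathbf EG(M/\lambda)=-\log(1-\eta)$.

Put $N=M+c$, $\nu=\mathbf EN=\lambda+c$ and $w=1-0.8\eta$. Apply the Gibbs inequality

$$
\mathbf E[N\log(N/\nu)]\ge\mathbf E[Ng]-\nu\log\mathbf Ee^g
$$

with $g=-(\log5)\mathbf 1\{M=0\}$. It gives $\mathbf EG(N)-G(\nu)\ge-\eta c\log5-\nu\log w$. Hence

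$$
\Delta\ge G(\nu)-2\nu\log w-2\eta c\log5+\tfrac1{16}G(c/p)+\kappa\log(1-\eta).
$$

Because $2\log5<3.22<2.1+2.76/(16p)$, we have

$$
2\eta c\log5\le2.1\,\eta(\nu-\lambda)+\tfrac1{16}(2.76\,\eta)(c/p).
$$

Use $G(x)-bx\ge1-e^b$ at $x=\nu$ and at $x=c/p$. This eliminates $c$ and leaves

$$
\Delta\ge F(\eta):=1-w^2e^{2.1\eta}+2.1\lambda\eta+\frac{1-e^{2.76\eta}}{16}+\kappa\log(1-\eta).
$$

On $[0,p]$,

$$
\begin{aligned}
F''(\eta)&=\big[1.28-(2.1w-1.6)^2\big]e^{2.1\eta}-\frac{2.76^2}{16}e^{2.76\eta}-\frac{\kappa}{(1-\eta)^2}\\
&\le(1.28-0.47-1)\,e^{2.1\eta}<0.
\end{aligned}
$$

Here we used $(1-\eta)^{-2}\ge e^{2\eta}$ and $\kappa\ge e^{0.1\eta}$. Also $F(0)=0$. Evaluating the terms of $F(p)$ to six decimal places gives

$$
F(p)\approx1-1.062267+0.273373-0.033063-0.177495,
$$

so $F(p)>0.0005$. By concavity, $F>0$ on $(0,p]$.

*Case 2: $c\ge c_0$.* The derivative $\Psi'$ is smallest at $\gamma c$. Since $M\ge M_0$,

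$$
\Psi(M)\ge\Psi(M_0)+\Psi'(\gamma c)(M-M_0).
$$

The variable $M_0$ lies in $[0,1-c]\subseteq[0,\gamma c]$, where $\Psi$ is concave, and $\mathbf E(M-M_0)=\lambda c$. Therefore

$$
\Delta\ge\Phi(c):=p\Psi(0)+\lambda\Psi(1-c)+\lambda c\,\Psi'(\gamma c)-G(\lambda+c)+\tfrac1{16}G(c/p).
$$

With $f(x)=x\log x$, this expands to

$$
\Phi(c)=\tfrac{43}{32}f(c)-f(\lambda+c)-\kappa f(1-c)+\alpha c+\beta,
$$

where

$$
\begin{aligned}
\alpha&=1-2p-\kappa+2\lambda\log(1+\gamma)-\kappa\log\gamma+\tfrac{13}{32}\big(\log\tfrac{13}2-1\big)=1.10106\ldots,\\
\beta&=p+\tfrac1{16}+\kappa\log\lambda=0.03885\ldots.
\end{aligned}
$$

For $0<c<1$,

$$
\Phi'''(c)=-\frac{43}{32c^2}+\frac1{(\lambda+c)^2}-\frac{\kappa}{(1-c)^2}<0,
$$

so $\Phi'$ is concave. Since $\Phi'(c_0)=0.487\ldots>0$, the function $\Phi$ first increases and then decreases on $[c_0,1]$. Its minimum is therefore at an endpoint. The endpoint values are $\Phi(c_0)=0.0242\ldots$ and $\Phi(1)=0.0080\ldots$, so $\Delta>0$. $\blacksquare$

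**Proof of Lemma 2.** If $a=0$, then $\varphi=b^2/4$ and $\varphi_{3/5}=3b^2/10$, and the claim holds.

Suppose $a>0$. Put $r=b/a$, $h=3/5$ and $E(r)=(r^2-1)/2-\log r\ge0$. Integration gives

$$
\frac{\varphi}{a^2}=\begin{cases}(1-r)^2/2,&r\le1,\\ E(r)/2,&r\ge1,\end{cases}
\qquad
\frac{\varphi_h}{a^2}=\begin{cases}hr^2/2-r+h/2-h\log h,&r\le h,\\ hE(r),&r\ge h.\end{cases}
$$

For $r\ge1$, we have $\varphi_h=\frac65\varphi$. For $h\le r\le1$, the inequality $-\log r\ge(1-r)+(1-r)^2/2$ gives $E(r)\ge(1-r)^2$, which is the claim. For $r\le h$, we use $h/2-h\log h>0.6$ to obtain

$$
\frac{\varphi_h-\frac65\varphi}{a^2}\ge0.2r-0.3r^2\ge0. \qquad\blacksquare
$$
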